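\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{leftmargin=*}
\setlist[itemize]{leftmargin=*}
\newcommand{\Dom}{\mathcal{R}}

\begin{document}

\title[Exact Limits on Aligned Incentives under Externalities of Size]{Better Off When Others Are Riskier?\\ Exact Limits on Aligned Incentives under Externalities of Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that an insurance pool must cover its costs exactly (efficiency) and give no group a reason to leave (stability). We might also want \emph{aligned incentives}: nobody's premium should fall when other people become riskier. Donahue and Barocas showed that, with two risk types and externalities of size, a strict form of alignment is incompatible with efficiency and stability as one type's risk approaches zero. Their result leaves open whether the conflict persists for risks in a given range, and how large it has to be.

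We answer both questions exactly for their insurance cost function, with any number $n$ of players whose claim variances lie in a common interval $[A,B]$. The three goals are compatible if and only if $(n-1)B\le 4nA$. Beyond this threshold, we give a formula for the smallest worst-case gain from other players' risk that an efficient, stable scheme can allow, and a scheme that attains it. The formula holds for every increasing concave function of total risk with a convex derivative. For general monotone costs with decreasing differences in the risks, and with a separate range for each player, we show that the three goals are compatible exactly when one finite system of linear inequalities has a solution.
\end{abstract}

\keywords{cooperative game theory, cost sharing, core, serial rules, insurance, solidarity, actuarial fairness}

\maketitle

\section{Introduction}

Picture a town whose drivers share an insurance pool. The council proposes to repair a dangerous road on the east side. The repair would prevent accidents and lower the total premium that the pool needs. Yet a driver on the west side, who never uses that road, works out that her own premium would \emph{rise}. She now has a financial reason to oppose a project that makes her neighbors safer. Did the insurer choose its prices badly, or would every workable scheme have this flaw?

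Donahue and Barocas \cite{db} give a reason for pessimism. They study costs with \emph{externalities of size}, under which pooling saves money. Their impossibility theorem (Lemma 6 of \cite{db}) concerns a low risk type and a high risk type. If prices are efficient and both types benefit from pooling, then the price of the first type cannot be strictly increasing in the risk of the second on an interval containing zero. From this and a companion result, they conclude that stable pricing brings anti-social incentives with it.

This theorem leaves our insurer with two questions. The proof sends the high risk to zero, below the low risk. What happens if every driver's risk is known to lie between, say, 2\% and 8\%? The theorem also puts no number on the incentive. If some gain from other people's risk is unavoidable, how small can it be made?

In Section \ref{sec:aligned}, we answer the first question. We allow any number of players, each with her own range of risks, and any monotone cost with decreasing differences in those risks. We prove that efficient, stable and aligned prices exist if and only if a finite linear system in $n$ unknowns is feasible (Theorem \ref{thm:char}). For the insurance cost of \cite{db}, with all claim variances in $[A,B]$, the condition becomes
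\[
(n-1)B\le 4nA .
\]
Thus the anti-social incentive can be removed in pools of every size exactly when the variances are confined to a factor of four. A closed-form scheme does this, and under it no member is hurt by the arrival of a newcomer.

In Section \ref{sec:windfall}, we answer the second question for players with a common range. Call a drop in a player's price caused by increases in other players' risks a \emph{windfall}. In the insurance model, the least worst-case windfall among all efficient, stable schemes is exactly
\[
Vz\cdot\max\Bigl\{0,\ \sqrt{(n-1)A+B}-\sqrt{(n-1)A}-\sqrt{B/n}\Bigr\},
\]
where $V$ is the insured value and $z$ is the insurer's safety multiplier. This is a case of Theorem \ref{thm:windfall}, which covers increasing concave functions of total risk whose derivative is convex.

\section{Motivating literature}

\subsection{Fairness and stability in insurance pools}

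Solidarity asks people with different risks to share costs equally, while actuarial fairness asks each to pay for the risk she brings. Donahue and Barocas \cite{db} show that variance reduction changes what either principle can deliver. We take from them the cost function, the proportional pricing scheme, and the question of aligned incentives.

Recent papers treat much richer models of risk. Blier-Wong and Lauzier \cite{bl} find conditions under which a pool can admit new members without harming old ones, a property that goes back to Sprumont \cite{sprumont}. Blier-Wong, Lauzier and Tsanakas \cite{blt} extend the solidarity side of \cite{db} by computing the subsidy or price adjustment that stabilizes a prescribed fair premium. Artzner, Coculescu and Delbaen \cite{acd} study core premiums when the insurer can default. These results concern a population with given risks, or changes in who belongs to the pool. Our question compares prices across \emph{different risks for the same members}. To our knowledge, the impossibility theorem of \cite{db} has not previously been given a matching converse or an exact quantitative form.

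\subsection{Cost sharing}

Our constructions use classical ingredients. Charging marginal costs in a fixed order is Shapley's method for convex games \cite{shapley}, and Sprumont \cite{sprumont} used the monotonicity of those charges. We apply the same idea to the savings from the worst risk profile. We also use the increasing serial rule of Moulin and Shenker \cite{ms} and the decreasing serial rule of de Frutos \cite{defrutos}, written as path integrals in the manner of Friedman and Moulin \cite{fm}. Moulin and Sprumont \cite{msp} study a relative of alignment for additive methods: when one demand grows, the other agents' shares should not move in opposite directions.

On the positive side, the closest work we know is by Hougaard and Thorlund-Petersen \cite{ht00}. They observe that the decreasing serial rule can be unstable for concave costs, and give sufficient conditions on costs and demands for its stability. Since that rule is aligned, such conditions already point to cases where our goals are compatible. They also combine the two serial rules by splitting a cost into convex and concave parts \cite{ht01}. Our contribution is to find the exact limits over \emph{all} pricing schemes. In particular, we show that a suitably weighted average of the two serial rules is optimal in the setting of Section \ref{sec:windfall}.

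\section{Externalities of size}

\subsection{Definition}

Let $N=\{1,\dots,n\}$, with $n\ge2$. Player $i$ has risk $r_i\in[0,b_i]$, and serving everyone costs $g(r)$. We assume that $g$ is nondecreasing and that $g(0)=0$. As in \cite{db}, a player with zero risk adds no cost. A group $S$ on its own therefore costs $g(r_S):=g(r_S,0_{-S})$, where $-S$ denotes $N\setminus S$.

We say that $g$ has \emph{decreasing differences} if, for all $S\subseteq N$ and all profiles $r\le r'$,
\begin{equation}\label{eq:dd}
g(r'_S,r'_{-S})-g(r_S,r'_{-S})\le g(r'_S,r_{-S})-g(r_S,r_{-S}).
\end{equation}
In words, extra risk is cheaper to absorb when the pool already carries more of it. This is the form of externalities of size that our constructions need. It applies to changes in risk levels as well as in membership, whereas the general model of \cite{db} assumes submodularity in membership only. Our basic lower bound, Lemma \ref{lem:lower}, does not use it.

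\subsection{Insolvency-based premiums}

In the \emph{insurance model} of \cite{db}, player $i$ loses a value $V>0$ with probability $r_i<1/2$, independently of the others. Her claim variance is $v_i=r_i(1-r_i)$. The insurer collects the expected loss plus $z>0$ standard deviations:
\begin{equation}\label{eq:ins}
g(r)=V\sum_{i}r_i+Vz\sqrt{\textstyle\sum_i v_i}.
\end{equation}
(The multiplier $z$ is written $b_p$ in \cite{db}.) This cost satisfies \eqref{eq:dd}, because the square root is concave and $v_i$ increases with $r_i$.

We write player $i$'s price as $Vr_i+Vz\,\ell_i$ and call $\ell_i$ her \emph{loading}. The loadings must add up to $\sigma=\sqrt{\sum_i v_i}$. The proportional pricing of \cite{db} sets $\ell_i=v_i/\sigma$.

\section{Motivating example}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \multicolumn{2}{c|}{\textbf{High risk 4\%}} & \multicolumn{2}{c|}{\textbf{High risk 8\%}}\\ \cline{2-5}
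 & Low & High & Low & High\\ \hline
\textbf{Separate pools} & \$32.52 & \$57.53 & \$32.52 & \$104.27\\ \hline
\textbf{Proportional} & \$27.28 & \$54.26 & \$25.74 & \$101.56\\ \hline
\textbf{Equal loadings} & \$30.77 & \$50.77 & \$33.65 & \$93.65\\ \hline
\textbf{Blended} & \$29.42 & \$52.12 & \$30.15 & \$97.16\\ \hline
\end{tabular}
\caption{Premiums for 500 low risk (2\%) and 500 high risk drivers. Blended pricing uses the range from 2\% to 8\%.}
\label{tab:example}
\end{table}

Following an example in \cite{db}, take $V=\$1{,}000$ and $z=2$. Let 500 drivers have risk 2\% and another 500 have risk 4\%. Table \ref{tab:example} shows what happens when the second group's risk grows to 8\%.

Under proportional pricing, each low risk driver saves \$1.54. This is the anti-social incentive. Splitting the loading equally removes the incentive, but it pushes the low risk premium to \$33.65. Those drivers would then leave, since they can insure themselves for \$32.52.

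The last row uses a scheme defined in Section \ref{sec:blend}. Both groups gain from pooling in both scenarios, and the low risk drivers prefer their neighbors to be safer. We will see that the scheme remains stable and aligned however the thousand individual risks vary between 2\% and 8\%. If the range extended to 9\%, no efficient scheme could do so.

\section{Model and assumptions}

\subsection{Model and terminology}

Each player has a \emph{range} $[a_i,b_i]$ of possible risks, with $0\le a_i<b_i$. Let $\Dom=\prod_i[a_i,b_i]$, with lowest profile $a$ and highest profile $b$. A \emph{pricing scheme} is any function $f:\Dom\to\mathbb R^n$. We write $f_S=\sum_{i\in S}f_i$, and $x(S)=\sum_{i\in S}x_i$ for a vector $x$.

\begin{definition}
A scheme is \emph{efficient} if $f_N(r)=g(r)$ for all $r\in\Dom$. It is \emph{stable} if $f_S(r)\le g(r_S)$ for all $r\in\Dom$ and $S\subseteq N$.
\end{definition}

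\begin{definition}
The \emph{windfall} of player $i$ is
\[
W_i(f)=\sup\{f_i(r)-f_i(r'):\ r,r'\in\Dom,\ r\le r',\ r_i=r'_i\}.
\]
Let $W(f)=\max_iW_i(f)$. A scheme is \emph{aligned} if $W(f)=0$. It is \emph{strictly aligned} if $f_i(r)<f_i(r')$ whenever $r\le r'$, $r_i=r_i'$ and $r\ne r'$.
\end{definition}

In the insurance model we take $b_i<1/2$, and set $A_i=a_i(1-a_i)$ and $B_i=b_i(1-b_i)$. For a common range we write simply $A$ and $B$. The term $Vr_i$ cancels from every comparison above. So $f$ is efficient, stable or aligned exactly when the loadings are, for the cost $\sqrt{v(S)}$ and the ranges $[A_i,B_i]$. Moreover, $W(f)=Vz\,W(\ell)$.

\subsection{Technical assumptions}

Risks are observable, and the ranges are known when the scheme is chosen. We do not require schemes to be continuous. Except in Corollary \ref{cor:twotypes}, we do not require them to treat equal risks equally either, although our optimal schemes for a common range do.

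Our stability condition is membership in the core, so it protects against every defecting group. The theorem of \cite{db} considers only defection by a whole risk type. Our lower bounds for a common range need no more than that: they use profiles with at most two risk levels, and defection by the players at the lower level.

\subsection{Normative assumptions}

We regard windfalls as undesirable because they give people a stake in one another's danger. We do not model whether anyone acts on that stake. We also do not claim that alignment outweighs other goals, such as subsidizing high risk members. Our aim is to establish which combinations of goals are available.

\section{Aligned incentives under externalities of size}\label{sec:aligned}

We begin with an obstacle that every efficient, stable scheme faces. We then show that, under decreasing differences, it is the only obstacle to alignment. The section ends by working out the consequences for insurance.

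\subsection{Admission costs}

\begin{definition}
The \emph{admission cost} of a group $T$ is
\[
m(T)=g(b_T,a_{-T})-g(a_{-T}).
\]
\end{definition}

This is the cost of adding $T$, at its riskiest, to a pool of everyone else at their safest.

\begin{lemma}\label{lem:lower}
For any cost function, every efficient, stable scheme satisfies
\[
f_T(b)+\sum_{i\in T}W_i(f)\ge m(T)\qquad\text{for all }T\subseteq N.
\]
If the scheme is strictly aligned and $\emptyset\ne T\ne N$, then $f_T(b)>m(T)$.
\end{lemma}

\begin{proof}
At the profile $(b_T,a_{-T})$, the players outside $T$ pay at most $g(a_{-T})$. By efficiency, $T$ pays at least $m(T)$. Now raise the risks outside $T$ to $b_{-T}$. The price of each $i\in T$ falls by at most $W_i(f)$. Under strict alignment it rises, provided $T\ne N$.
\end{proof}

This argument recovers the impossibility theorem of \cite{db}. Treat each type as one player, hold $r_L$ fixed, let $r_H$ range over $[0,b_H]$, and take $T=\{L\}$. A strictly increasing price would charge the low type more than $m(T)=g(r_L,0)$, which is its cost alone. No assumption about limits of prices is needed.

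The lemma also measures the problem. If all ranges start at zero, summing it over single players gives
\[
\sum_iW_i(f)\ \ge\ \sum_i g(b_{\{i\}})-g(b).
\]
The windfalls then add up to at least the entire saving from pooling at $b$.

\subsection{Rebate pricing}

By Lemma \ref{lem:lower}, an efficient, stable, aligned scheme must cover every admission cost at the single profile $b$. Suppose that we have such prices $x$ at $b$. We extend them to other profiles by lowering the risks one at a time and refunding each saving to the player responsible for it.

\begin{definition}
Let $x(N)=g(b)$, and write $r^{(i)}$ for the profile $(r_1,\dots,r_i,b_{i+1},\dots,b_n)$. \emph{Rebate pricing} from $x$ is
\[
f_i(r)=x_i-\bigl[g(r^{(i-1)})-g(r^{(i)})\bigr].
\]
\end{definition}

Call a scheme \emph{anchored at $x$} if $f_i(r)=x_i$ whenever $r_i=b_i$. Rebate pricing is anchored. The next lemma shows that this property controls defections at all profiles at once.

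\begin{lemma}\label{lem:anchor}
Suppose that $g$ has decreasing differences. If $f$ is efficient, aligned and anchored at $x$, then for all $S$ and all $r\in\Dom$,
\[
f_S(r)-g(r_S)\le m(N\setminus S)-x(N\setminus S).
\]
\end{lemma}

\begin{proof}
Let $T=N\setminus S$. Alignment, followed by efficiency and anchoring, gives
\[
f_S(r)\le f_S(r_S,b_T)=g(r_S,b_T)-x(T).
\]
Apply \eqref{eq:dd} to the group $T$ and the profiles $(a_S,0_T)\le(r_S,b_T)$. It gives $g(r_S,b_T)-g(r_S)\le m(T)$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:char}
Suppose that $g$ has decreasing differences.
\begin{enumerate}[(i)]
\item An efficient, stable, aligned scheme exists if and only if some $x\in\mathbb R^n$ satisfies
\begin{equation}\label{eq:system}
x(N)=g(b),\qquad x(T)\ge m(T)\quad(\emptyset\ne T\subsetneq N).
\end{equation}
Rebate pricing from any such $x$ has all three properties.
\item Suppose also that $g$ is strictly increasing in each risk on $\Dom$. An efficient, stable, strictly aligned scheme exists if and only if \eqref{eq:system} has a solution in which every inequality is strict.
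\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, necessity is Lemma \ref{lem:lower} with $x=f(b)$.

Let $x$ solve \eqref{eq:system}, and let $f$ be rebate pricing from $x$. The rebates telescope to $g(b)-g(r)$, so $f$ is efficient. Player $i$'s rebate is the saving from lowering her risk from $b_i$ to $r_i$. By \eqref{eq:dd}, this saving is nonincreasing in the other risks, so $f$ is aligned. Lemma \ref{lem:anchor} now gives stability. This proves (i).

For (ii), let $\varepsilon>0$ be the smallest slack in the inequalities of \eqref{eq:system}. For $0<\eta<1$, put
\[
\tilde f_i(r)=(1-\eta)f_i(r)+\eta\,g(r)/n .
\]
This scheme is efficient and strictly aligned. For $\emptyset\ne S\ne N$, Lemma \ref{lem:anchor} and the bounds $0\le g\le g(b)$ give
\[
\tilde f_S(r)-g(r_S)\le-(1-\eta)\varepsilon+\eta\,g(b).
\]
The right side is negative for small $\eta$.
\end{proof}

A pricing scheme must meet constraints that link a continuum of risk profiles. Theorem \ref{thm:char} says that, to decide whether this can be done, we only need the costs at the endpoints of the ranges.

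\subsection{Implications for insurance}\label{sec:blend}

For the insurance cost, everything turns on one comparison. For $1\le k\le n-1$,
\begin{multline}\label{eq:sign}
\Bigl(\sqrt{kA}+(n-k)\sqrt{B/n}\Bigr)^2-\bigl(kA+(n-k)B\bigr)\\
=(n-k)\sqrt{kB/n}\,\Bigl(2\sqrt A-\sqrt{kB/n}\Bigr),
\end{multline}
and the right side has the sign of $4nA-kB$.

\begin{corollary}\label{cor:four}
In the insurance model with a common range, an efficient, stable, aligned scheme exists if and only if $(n-1)B\le4nA$. It can be made strictly aligned if and only if this inequality is strict.
\end{corollary}

\begin{proof}
Work with loadings. Averaging a solution of \eqref{eq:system} over all permutations of the players preserves both weak and strict inequalities. It therefore suffices to test $x_i=\sqrt{B/n}$. If $|T|=n-k$, then
\[
m(T)=\sqrt{kA+(n-k)B}-\sqrt{kA}.
\]
By \eqref{eq:sign}, $x(T)-m(T)$ has the sign of $4nA-kB$. The most demanding case is $k=n-1$.
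\end{proof}

There is more room when the number of players of each type is fixed, as in \cite{db}. The next result keeps the low risk at or below the high risk throughout.

\begin{corollary}\label{cor:twotypes}
In the insurance model, fix $n_L,n_H\ge1$ players of two types, with $n=n_L+n_H$ and variances $A\le v_L\le v_H\le B$. Require equal prices for equal risks. There are efficient, stable prices under which each type's price is nondecreasing in the other type's risk if and only if $n_LB\le4nA$.
\end{corollary}

The proof is in Appendix \ref{app}. For two groups of equal size, the variances may differ by a factor of eight. The numerical examples in \cite{db} use equal groups and risks from 2\% to 4\%, a variance ratio below two. The anti-social incentive seen there can therefore be avoided on that range.

Rebate pricing depends on an arbitrary order of the players. For insurance there is a more natural choice, which divides the total saving in proportion to the reductions $B_i-v_i$.

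\begin{definition}
For a nonempty pool $S$, let $\sigma=\sqrt{v(S)}$ and $\tau=\sqrt{\sum_{j\in S}B_j}$. \emph{Blended pricing} gives each $i\in S$ the loading
\begin{equation}\label{eq:blend}
\ell_i=\frac{B_i}{\tau}-\frac{B_i-v_i}{\sigma+\tau}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:blend}
In the insurance model, suppose that either
\begin{enumerate}[(a)]
\item $B_i\le4A_i$ for every player, or
\item the range is common and $(n-1)B\le4nA$.
\end{enumerate}
Then blended pricing is efficient, stable and aligned in every pool $S\subseteq N$. Moreover, no member's price rises when another player from $N$ joins her pool.
\end{theorem}

This proof is also in Appendix \ref{app}. In case (a), players may differ from one another by any amount, as long as each person's \emph{own} variance stays within a factor of four. Case (b) shows that, for a common range, protecting members against newcomers does not move the threshold of Corollary \ref{cor:four}.

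The name comes from rewriting \eqref{eq:blend} for a common range:
\[
\ell_i=\frac{\sigma}{\sigma+\tau}\cdot\frac{v_i}{\sigma}+\frac{\tau}{\sigma+\tau}\cdot\frac{\sigma}{|S|}.
\]
This is an average of the proportional loading, which expresses actuarial fairness, and the equal loading, which expresses solidarity. In Table \ref{tab:example}, the first fails alignment and the second fails stability. Their blend has both properties.

\section{Unavoidable windfalls under externalities of size}\label{sec:windfall}

When the range is too wide for alignment, an insurer may still want the windfall to be as small as possible. We now find that minimum for a common range.

Write the risks as $v_i\in[A,B]$, with $0\le A<B$, and let a group $S$ cost $h(v(S))$. Call $h$ \emph{regular} if it is continuous on $[0,\infty)$, has $h(0)=0$, and has a nonnegative, nonincreasing, convex derivative on $(0,\infty)$. Examples include $\log(1+t)$ and $t^\gamma$ for $0<\gamma<1$. Insurance loadings are the case $\gamma=1/2$. Let
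\[
u(t)=h(nt)/n
\]
be the cost per person when everyone has risk $t$.

\subsection{Two-sided serial pricing}

The increasing \cite{ms} and decreasing \cite{defrutos} serial rules are
\begin{align*}
I_i(v)&=u(A)+\int_A^{v_i}h'\Bigl(\sum_{j\in N}\min\{v_j,t\}\Bigr)\,dt,\\
D_i(v)&=u(B)-\int_{v_i}^{B}h'\Bigl(\sum_{j\in N}\max\{v_j,t\}\Bigr)\,dt.
\end{align*}
They have opposite strengths. The rule $I$ is stable but can create windfalls, while $D$ is aligned but can overcharge low risk groups. Two numbers describe the tradeoff:
\begin{align*}
\Delta&=h\bigl((n-1)A+B\bigr)-h\bigl((n-1)A\bigr)-u(B),\\
s&=h\bigl((n-1)A\bigr)-(n-1)u(A).
\end{align*}
Suppose that $n-1$ players have risk $A$ and one has risk $B$. Compared with their cost alone, the low risk players pay $\Delta$ more under $D$ and $s$ less under $I$. Concavity gives $s\ge0$. We put as much weight on $D$ as this group will accept.

\begin{definition}
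\emph{Two-sided serial pricing} is $F=\delta D+(1-\delta)I$, where $\delta=1$ if $\Delta\le0$, and $\delta=s/(s+\Delta)$ otherwise.
\end{definition}

\subsection{The smallest possible windfall}

\begin{theorem}\label{thm:windfall}
Let $h$ be regular, and let all $n\ge2$ players have the range $[A,B]$. Then
\[
\min\{W(f): f\text{ efficient and stable}\}=\max\{0,\Delta\}.
\]
Two-sided serial pricing attains the minimum. Under it, each price is nondecreasing in the player's own risk, and $v_i\le v_j$ implies $F_i(v)\le F_j(v)$.
\end{theorem}

The proof is in Appendix \ref{app}. The weight $\delta$ was chosen by looking at one group in one profile, so the main task is to show that it satisfies every group in every profile. We bound each group's overcharge per member by a function of its size alone. That function is concave, vanishes at size $n$, and is nonpositive at size $n-1$. It must then be nonpositive at all smaller sizes.

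The quantity $\Delta$ has a simple reading. It is the cost of adding one player of the highest risk to the safest possible pool, less the cost per person of the riskiest possible pool. When it is positive, some player's price must fall by that much as her partners go from safest to riskiest. The theorem says that no larger fall is ever needed.

\subsection{Implications for insurance}

Loadings per person shrink as a pool grows, so it is also useful to measure windfalls in relative terms. Say that a scheme is \emph{$\beta$-aligned}, for $\beta\ge1$, if $\ell_i(r)\le\beta\,\ell_i(r')$ whenever $r\le r'$ and $r_i=r'_i$.

\begin{corollary}\label{cor:ratio}
In the insurance model with a common range, the smallest windfall of an efficient, stable scheme is
\[
Vz\cdot\max\Bigl\{0,\ \sqrt{(n-1)A+B}-\sqrt{(n-1)A}-\sqrt{B/n}\Bigr\}.
\]
The smallest $\beta$ for which an efficient, stable scheme can be $\beta$-aligned is
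\[
\beta^*=\max\Biggl\{1,\ \frac{\sqrt{nB}}{\sqrt{(n-1)A+B}+\sqrt{(n-1)A}}\Biggr\}.
\]
Two-sided serial loadings attain both values.
\end{corollary}

See Appendix \ref{app} for the proof. The corollary distinguishes three situations.
\begin{itemize}
\item If $B\le4A$, then $\beta^*=1$ for every pool size.
\item If $B>4A>0$, then $\beta^*$ tends to $\frac12\sqrt{B/A}$ as $n$ grows. For comparison, the factor for proportional pricing is
\[
\sqrt{\frac{A+(n-1)B}{nA}},
\]
which tends to twice that limit.
\item If $A=0$, then $\beta^*=\sqrt n$.
\end{itemize}
Ranges that reach zero, on which the argument of \cite{db} relies, are thus the only common ranges for which the unavoidable factor grows without bound as the pool expands.

\section{Conclusion}

Whether stable pricing must reward people for one another's risk depends on how widely risks can vary. In the insurance model with a common range, the dividing line is a variance ratio of $4n/(n-1)$. Up to that ratio, a blend of proportional and equal loadings is efficient, stable and aligned. Beyond it, some windfall is unavoidable, and an average of two serial rules makes it as small as possible.

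For unequal ranges or general costs with decreasing differences, Theorem \ref{thm:char} decides whether the windfall can be zero, and Lemma \ref{lem:lower} bounds it from below. We have not determined its exact minimum in that generality. Correlated losses, for which decreasing differences may fail, are another natural case to study.

\appendix

\section{Proofs}\label{app}

\begin{proof}[Proof of Corollary \ref{cor:twotypes}]
We work with the loadings $\ell_L,\ell_H$ as functions of $(v_L,v_H)$. By \eqref{eq:sign} with $k=n_L$, the condition $n_LB\le4nA$ is equivalent to
\begin{equation}\label{eq:two}
\sqrt{n_LA+n_HB}-\sqrt{n_LA}\le n_H\sqrt{B/n}.
\end{equation}

First suppose that suitable prices exist. Efficiency and stability at $(A,B)$ make $n_H\ell_H(A,B)$ at least the left side of \eqref{eq:two}. Monotonicity in $v_L$ and equal treatment give
\[
\ell_H(A,B)\le\ell_H(B,B)=\sqrt{B/n}.
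\]
So \eqref{eq:two} holds.

Conversely, assume \eqref{eq:two}. With $\sigma=\sqrt{n_Lv_L+n_Hv_H}$, set
\[
\ell_H=\sqrt{v_H/n},\qquad \ell_L=(\sigma-n_H\ell_H)/n_L .
\]
These are the decreasing serial loadings. They are efficient, and they agree when $v_L=v_H$. The loading $\ell_H$ does not depend on $v_L$. For $v_H>0$,
\[
\frac{\partial(n_L\ell_L)}{\partial v_H}=\frac{n_H}{2\sigma}-\frac{n_H}{2\sqrt{nv_H}}\ge0,
\]
because $\sigma^2\le nv_H$. Both monotonicity requirements therefore hold.

A group with $j$ low risk and $k$ high risk players is overcharged by
\[
E(j,k)=j\ell_L+k\ell_H-\sqrt{jv_L+kv_H}.
\]
This is convex on $[0,n_L]\times[0,n_H]$, so it suffices to check the corners. We have $E(0,0)=E(n_L,n_H)=0$, and $E(0,n_H)\le0$ because $n_H\le n$. Finally,
\[
E(n_L,0)=\sigma-\sqrt{n_Lv_L}-n_H\sqrt{v_H/n}
\]
is nondecreasing in $v_H$, as computed above, and nonincreasing in $v_L$, by concavity. It is thus largest at $(A,B)$, where it is nonpositive by \eqref{eq:two}.
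\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blend}]
In both cases every $A_i$ is positive, so $\sigma>0$. The loadings \eqref{eq:blend} sum to
\[
\tau-\frac{\tau^2-\sigma^2}{\sigma+\tau}=\sigma,
\]
which gives efficiency. Other players' risks enter $\ell_i$ only through $\sigma$, and $B_i-v_i\ge0$. This gives alignment.

Next, let a player $j\notin S$ join $S$. By alignment in the larger pool, the worst case for each $i\in S$ is $v_j=B_j$. Put $\sigma_t=\sqrt{\sigma^2+t}$ and $\tau_t=\sqrt{\tau^2+t}$. Player $i$'s loadings before and after entry are the values of
\[
\frac{B_i}{\tau_t}-\frac{B_i-v_i}{\sigma_t+\tau_t}
\]
at $t=0$ and $t=B_j$. Differentiating, we find that her loading falls by
\begin{equation}\label{eq:fall}
\int_0^{B_j}\left[\frac{B_i}{2\tau_t^3}-\frac{B_i-v_i}{2\sigma_t\tau_t(\sigma_t+\tau_t)}\right]dt .
\end{equation}
We show that this is nonnegative.

In case (a), we have $B_i-v_i\le\frac34B_i$ and $\sigma_t\ge\tau_t/2$. The second inequality gives $\sigma_t\tau_t(\sigma_t+\tau_t)\ge\frac34\tau_t^3$, so the integrand is nonnegative.

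In case (b), note that the integrand is nondecreasing in the variance of each member of $S$. It is therefore enough to treat the profile where all $k=|S|$ members have variance $A$. They then pay equal loadings, both before and after entry. Their total loading is $\sqrt{kA}$ before entry, and afterwards it is
\[
\sqrt{kA+B}-\sqrt{B/(k+1)}.
\]
By \eqref{eq:sign}, with $k+1$ in place of $n$, the total does not rise if $kB\le4(k+1)A$. This holds because $k/(k+1)\le(n-1)/n$.

Finally, let $\emptyset\ne T\subseteq S$, and add the players of $S\setminus T$ to $T$ one at a time. No price in $T$ rises. The members of $T$ therefore pay no more in $S$ than they would alone, which proves stability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:windfall}]
\emph{The lower bound.} Let $f$ be efficient and stable. At the profile $(B,\dots,B)$, some player $i$ pays at most $u(B)$. Since $m(\{i\})=u(B)+\Delta$, Lemma \ref{lem:lower} gives $W_i(f)\ge\Delta$. Windfalls are nonnegative by definition.

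\emph{Efficiency.} The integrands defining $I$ and $D$ lie between $0$ and $h'(t)$, so the integrals are finite even if $A=0$.

Fix a group $S$ of size $k\ge1$. The map $t\mapsto h(\sum_{j\in S}\min\{v_j,t\})$ is continuous. Except at finitely many points, its derivative is $h'(\sum_{j\in S}\min\{v_j,t\})$ times the number of $j\in S$ with $v_j>t$, and is zero when there are no such $j$. Integrating over $[A,B]$ gives
\begin{equation}\label{eq:path}
\sum_{i\in S}\int_A^{v_i}h'\Bigl(\sum_{j\in S}\min\{v_j,t\}\Bigr)dt=h(v(S))-h(kA).
\end{equation}
Taking $S=N$ shows that $I$ is efficient. In the same way, differentiating $h(\sum_{j\in N}\max\{v_j,t\})$ shows that the integrals in $D$ sum to $h(nB)-h(v(N))$. Hence $D$ is efficient, and so is $F$.

\emph{Overcharges under the two rules.} Since $h'$ is nonincreasing, replacing the sum over $N$ in $I_i$ by the sum over $S$ can only increase the integrand. By \eqref{eq:path},
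\begin{equation}\label{eq:Iover}
I_S(v)-h(v(S))\le k\,u(A)-h(kA).
\end{equation}
The rule $D$ is aligned, again because $h'$ is nonincreasing. It is anchored at the vector with all entries $u(B)$. Concavity of $h$ gives decreasing differences, so Lemma \ref{lem:anchor} yields
\begin{multline}\label{eq:Dover}
D_S(v)-h(v(S))\\
\le h\bigl(kA+(n-k)B\bigr)-h(kA)-(n-k)u(B).
\end{multline}

\emph{Stability.} For real $k\in[1,n]$, define
\begin{align*}
q(k)&=\frac{h\bigl(kA+(n-k)B\bigr)-(n-k)u(B)}{k},\\
\Phi(k)&=\delta\,q(k)+(1-\delta)u(A)-\frac{h(kA)}{k}.
\end{align*}
Combining \eqref{eq:Iover} and \eqref{eq:Dover}, every group of size $k$ satisfies
\[
F_S(v)-h(v(S))\le k\,\Phi(k)
\]
at every profile.

We claim that $\Phi$ is concave. Since $h(nB)=n\,u(B)$,
\[
q(k)=u(B)-(B-A)\int_0^1h'\bigl(nB-\theta k(B-A)\bigr)\,d\theta .
\]
This is concave in $k$ because $h'$ is convex. If $A>0$, then
\[
\frac{h(kA)}{k}=A\int_0^1h'(\theta kA)\,d\theta
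\]
is convex in $k$ for the same reason. If $A=0$, this term vanishes. The claim follows.

Now $q(n)=u(A)$, so $\Phi(n)=0$. Also,
\[
(n-1)\Phi(n-1)=\delta\Delta-(1-\delta)s\le0
\]
by the choice of $\delta$. For $1\le k\le n-1$, write $n-1=\lambda k+(1-\lambda)n$, where $\lambda=1/(n-k)\in(0,1]$. Concavity gives
\[
\lambda\Phi(k)\le\Phi(n-1)\le0 .
\]
Thus $F$ is stable.

\emph{The windfall.} For $t\in[A,B]$, define
\begin{align*}
e(t)&=\int_A^t\bigl[h'\bigl(y+(n-1)A\bigr)-h'(ny)\bigr]dy\\
&=h\bigl(t+(n-1)A\bigr)-(n-1)u(A)-u(t).
\end{align*}
The integrand is nonnegative, so $e$ is nonnegative and nondecreasing. Also, $e(B)=s+\Delta$.

For $A\le t\le v_i$, we have
\[
t+(n-1)A\le\sum_{j\in N}\min\{v_j,t\}\le nt ,
\]
while $\sum_{j\in N}\max\{v_j,t\}\ge nt$ for all $t$. Since $u'(t)=h'(nt)$, these bounds give
\begin{equation}\label{eq:band}
u(v_i)\le I_i(v)\le u(v_i)+e(v_i),\qquad D_i(v)\ge u(v_i).
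\end{equation}
Let $v\le v'$ with $v_i=v'_i$. By \eqref{eq:band} and the alignment of $D$,
\begin{equation}\label{eq:wind}
F_i(v)-F_i(v')\le(1-\delta)\,e(v_i).
\end{equation}
The right side is at most $(1-\delta)e(B)=\max\{0,\Delta\}$. This matches the lower bound.

\emph{Ordering of prices.} Over its interval of integration, each integrand in $I_i$ and $D_i$ is nonnegative, and its $j=i$ summand equals $t$. So both prices are nondecreasing in $v_i$. At a fixed profile, the integrands are the same for all players, and only the limits of integration differ. Hence $v_i\le v_j$ implies $F_i(v)\le F_j(v)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ratio}]
The first statement is Theorem \ref{thm:windfall} for $h(t)=\sqrt t$, multiplied by $Vz$. For the second, write $\Delta^+=\max\{0,\Delta\}$, and note that $\beta^*=1+\Delta^+/u(B)$.

In any efficient, stable scheme, some player has loading at most $u(B)$ when all variances are $B$. When the other variances are lowered to $A$, her loading is at least $u(B)+\Delta$. A $\beta$-aligned scheme must therefore have $\beta u(B)\ge u(B)+\Delta$, which gives $\beta\ge\beta^*$.

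For the upper bound, take $t\in[A,B]$ with $t>0$, and let $\rho=A/t$. Then
\[
1+\frac{e(t)}{u(t)}=\sqrt{n\bigl(1+(n-1)\rho\bigr)}-(n-1)\sqrt\rho .
\]
For $0<\rho\le1$, the derivative of the right side is
\[
\frac{n-1}{2}\left(\sqrt{\frac{n}{1+(n-1)\rho}}-\frac1{\sqrt\rho}\right)\le0 .
\]
So $e(t)/u(t)$ is nondecreasing in $t$ (and constant if $A=0$). It follows that $e(t)\le u(t)e(B)/u(B)$ on $[A,B]$, including at $t=0$ if $A=0$. Let $v\le v'$ with $v_i=v_i'$. By \eqref{eq:wind} and then \eqref{eq:band},
\[
F_i(v)-F_i(v')\le\frac{\Delta^+}{u(B)}\,u(v_i)\le\frac{\Delta^+}{u(B)}\,F_i(v').
\]
Thus two-sided serial loadings are $\beta^*$-aligned.
\end{proof}

\end{document}
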